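# Recovering the Dominance Threshold of Soft Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft bag is labeled positive when at least $\mu$ of its $N$ instances come from a positive source. The recovery of this threshold from labeled bags is studied, for overlapping sources and an unknown distribution of bag compositions. Labeled bags are first shown to identify any two distinct sources. The optimal error in $\mu$ from $m$ bags is then determined, up to constants, for models in which borderline bags have a fixed probability. With $\sigma=\sqrt{N/\log^3 m}$, it is $\sigma$ when both sources are known, $\sigma^2$ when only the negative source is known, and $\min(N,\sigma^3)$ when neither is. In the last case, exact recovery takes $\exp(\Theta(N^{1/3}))$ bags, and even estimating the proportion $\mu/N$ to a small constant accuracy takes $\exp(\Theta(N^{1/9}))$. The lower bounds hold for any fixed amount of overlap, whereas polynomially many bags suffice for separable sources.

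## 1. Introduction

In multiple instance learning (MIL), labels are given for bags of instances. In the soft-bag model of Li and Vasconcelos [8], each instance comes from a positive or a negative source, and a bag is positive when it has at least $\mu$ positive instances. The threshold $\mu$ describes the annotator: it says how much of an image a concept must occupy before it is mentioned. At the end of their experiments, Li and Vasconcelos read such a threshold off the performance of their top-instance classifier, obtaining 50 of 300 patches for "sky". They suggest using it to assess annotators.

This raises a question that does not appear to have been studied. *Do labeled soft bags determine the threshold, and how many bags does it take?*

For separable sources, one can learn a separator and count positive instances. Real sources overlap, since a patch of sky can look like a patch of water. A lenient annotator, working with a background that often resembles the concept, may then produce nearly the same data as a strict annotator, working with a concept that often resembles the background.

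We show that the ambiguity disappears with unlimited data, and determine the rate at which it does. Table 1 summarizes the result. Not knowing the positive source squares the optimal error, and not knowing either source cubes it.

Table 1. Recovery of $\mu$ in the regular models of Section 3, for fixed dimension and small fixed $\varepsilon$. Errors are capped at $N$.

| known sources | optimal error | bags for error $\varepsilon N$ | bags for exact recovery |
|---|---|---|---|
| both | $N^{1/2}/\log^{3/2}m$ | $N^{O(1)}$ | $\exp(\Theta(N^{1/3}))$ |
| negative only | $N/\log^{3}m$ | $N^{O(1)}$ | $\exp(\Theta(N^{1/3}))$ |
| neither | $N^{3/2}/\log^{9/2}m$ | $\exp(\Theta(N^{1/9}))$ | $\exp(\Theta(N^{1/3}))$ |

## 2. Related Works

Threshold rules for bags were proposed in [14], and the two-source model used here is that of [8]. The sample complexity of predicting bag labels grows only polylogarithmically with bag size [11], but accurate prediction need not reveal $\mu$. Single instances taken from positive and negative bags form a mutual contamination model, whose sources are usually identified through an irreducibility assumption [13]. Whole soft bags make that assumption unnecessary. A support constraint plays a similar role in deconvolution with unknown noise variance [12].

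The closest quantitative results assume known noise. In population recovery, [3, 10] showed that estimating the probability of an $N$-bit string to a small constant accuracy, under bit flips of known rate, takes $\exp(\Theta(N^{1/3}))$ samples. Estimation of an endpoint under additive noise was studied in [4], and with unknown variance in [6]. For unit-variance Gaussian observations, a constant fraction of which have the smallest mean, [2] obtained the optimal rate $\log^{-3/2}m$ for that mean.

The first row of Table 1 is the soft-bag counterpart of [2, 3, 10], and is included for comparison. The contribution lies in the other two rows. They show that the exponent $1/3$ survives two unknown noise rates, and that approximate recovery then obeys different laws. Population recovery with unknown noise was considered in [9], but for populations supported on few strings, which soft bags are not.

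Several tools are borrowed. Propagating a bound on a generating function from a short boundary arc follows [1, 3, 10]. Lower bounds by moment matching and duality follow [7, 2]. Orthogonal expansions of randomly permuted samples appear in [5]. The additional difficulty here is that competing models have different noise. The upper bound must control an unknown exponential factor, and the lower bound must match moments across two different channels.

## 3. Definitions

All bags have $N$ instances in $\mathbb R^D$, presented in uniformly random order.

**Definition 1.** *A soft-bag model consists of sources $P\ne Q$, a threshold $\mu\in\{1,\dots,N\}$, and two distributions, $\rho^+$ on $\{\mu,\dots,N\}$ and $\rho^-$ on $\{0,\dots,\mu-1\}$, called compositions. A bag of label $\pm$ is obtained by drawing a count $j$ from $\rho^\pm$, and then independently drawing $j$ instances from $P$ and $N-j$ from $Q$.*

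A training set consists of $m$ independent bags of each label. Bags of count $\mu$ or $\mu-1$ are *borderline*. If these never occur, the threshold can be moved without changing the data. This motivates the second condition below.

**Definition 2.** *Fix $\gamma,\kappa\in(0,1)$ and $\tau\in(0,1/2)$. A model is regular if*

- *some halfspace $H$ has advantage $P(H)-Q(H)\ge\gamma$;*
- *the borderline masses $\rho^+(\mu)$ and $\rho^-(\mu-1)$ are at least $\kappa$;*
- *$\tau N\le\mu\le(1-\tau)N$.*

Sources that are linearly separable with a positive margin have advantage 1, so $1-\gamma$ measures the overlap allowed.

We consider three settings, indexed by the number $r$ of unknowns among $\mu,P,Q$. The learner is given $P$ and $Q$ when $r=1$, only $Q$ when $r=2$, and neither when $r=3$. The compositions are always unknown.

**Definition 3.** *The optimal error $\Delta_r(N,m)$ is the least integer $\Delta\ge0$ for which some estimator in setting $r$ satisfies $|\hat\mu-\mu|\le\Delta$ with probability at least $2/3$ under every regular model.*

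Unless stated otherwise, the positive constants $c,C,N_0$ depend only on $\gamma,\kappa,\tau$, and may change between occurrences. Primes refer to a second model, never to derivatives.

## 4. Recoverability of the Threshold

In this section, we study what labeled bags reveal about $\mu$. All proofs are in the appendix.

### 4.1. Representation of Soft Bags by Counts

Let $H=\{x:f(x)>0\}$, and let $Z$ be the number of instances of a bag outside $H$. This count can be read from the top-instance scores of [8]. If $s_{f,k}$ is the mean of the $k$ largest values of $f$ in the bag, then $N-Z$ is the smallest maximizer of $k\,s_{f,k}$ over $0\le k\le N$.

Put $\alpha=P(H^c)$ and $\beta=Q(H^c)$, so that $H$ has advantage $\beta-\alpha$. For bags of label $\pm$,

$$G^\pm(z):=\mathbb E(1+z)^Z=\sum_j\rho^\pm(j)(1+\alpha z)^j(1+\beta z)^{N-j}.\tag{1}$$

For positive bags this factors as $G^+=G_0\,A(u)$, where

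$$G_0=(1+\alpha z)^\mu(1+\beta z)^{N-\mu},\qquad u=\frac{1+\alpha z}{1+\beta z},\qquad A(v)=\sum_{t\ge0}\rho^+(\mu+t)v^t.\tag{2}$$

The first factor encodes the threshold through

$$\log G_0=\sum_{k\ge1}\frac{(-1)^{k-1}}{k}M_kz^k,\qquad M_k=\mu\alpha^k+(N-\mu)\beta^k.\tag{3}$$

### 4.2. Identifiability

**Theorem 1** (Identifiability)**.** *In every soft-bag model, the laws of a positive and a negative bag determine $P,Q,\rho^+$ and $\rho^-$. In particular, they determine the smallest count of a positive bag, which is $\mu$ whenever $\rho^+(\mu)>0$.*

No separability is needed, and the two sources may have the same support. Any obstacle to recovering the threshold of a regular model is therefore one of sample size.

### 4.3. Optimal Error

**Theorem 2** (Optimal error)**.** *Let $N\ge N_0$, $m\ge DN^3$ and $\sigma=\sqrt{N/\log^3m}$. For $r=1,2,3$,*

$$\big\lfloor c\min(N,\sigma^r)\big\rfloor\le\Delta_r(N,m)\le C\min(N,\sigma^r).\tag{4}$$

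Since $\Delta_r$ is an integer, it is zero once the right side is below 1. It is also non-increasing in $m$. Hence, for fixed $D$, unknown sources and $0\le\Delta\le cN$, the number of bags necessary and sufficient for error $\Delta$ is

$$\exp\Big(\Theta\big(N^{1/3}(1+\Delta)^{-2/9}\big)\Big).\tag{5}$$

The powers in (4) can be understood from (3). If every bag were borderline, then $G^+=G_0$, and three moments of $Z$ would give $M_1,M_2,M_3$. The unknown factor $A$ blurs $M_k$ by an amount of order $\sigma^k$. With $r$ unknowns, the first $r-1$ of these sums can be held fixed while $\mu$ moves, so the threshold is only as accurate as $M_r$.

### 4.4. Indistinguishable Thresholds

The lower bound uses *binary models*, whose sources are supported on two points, denoted 0 and 1. A positive instance equals 1 with probability $\alpha$, and a negative instance does so with probability $\beta$.

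For $\eta>0$ and $\Delta\ge1$, call two triples $(\mu,\alpha,\beta)$ and $(\mu',\alpha',\beta')$ *$(r,\Delta,\eta)$-matched* if

- $\mu/N,\ 1-\mu/N,\ \alpha,\ 1-\beta,\ \beta-\alpha$ and their primed versions are at least $\eta$;
- $|\mu-\mu'|,\ N|\alpha-\alpha'|$ and $N|\beta-\beta'|$ are at most $\Delta$;
- $M_k=M_k'$ for $1\le k<r$.

**Theorem 3** (Indistinguishability)**.** *Fix $\kappa,\eta\in(0,1)$ and $r\in\{1,2,3\}$. There are $c,N_0$, depending only on $\kappa,\eta$, with the following property. If $m\ge N\ge N_0$ and $1\le\Delta\le c\sigma^r$, then any two $(r,\Delta,\eta)$-matched triples extend to binary models that have borderline masses at least $\kappa$, and whose training sets are within total variation distance $1/10$.*

Two points are worth noting. First, $\kappa$ may be close to 1, so a small fraction of bags of unknown composition is enough to hide the threshold. Second, discreteness is inessential. Replacing the two points by draws from two fixed densities, on opposite sides of a hyperplane, preserves the advantage and cannot increase the total variation distance.

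## 5. Estimation with Soft Bags

### 5.1. Estimator

A *count model* is a tuple $(\mu,\alpha,\beta,\rho^+)$ with $\alpha,\beta\in[0,1]$ and $\rho^+$ a distribution on $\{\mu,\dots,N\}$, such that

$$\beta-\alpha\ge\gamma/2,\qquad \rho^+(\mu)\ge\kappa,\qquad \tau N\le\mu\le(1-\tau)N.$$

It determines, through (1), the law $\nu$ of $Z$ in a positive bag. The upper bound of Theorem 2 is attained in two steps.

1. From half of the bags of each label, take one instance per bag. Choose a halfspace $H$ that maximizes its empirical frequency under the positive label minus that under the negative label.
2. Compute the histogram $\hat\nu$ of $Z$ on the remaining positive bags. Return the threshold of a count model that minimizes $\|\nu-\hat\nu\|_1$. If a source is known, fix its parameter $\alpha$ or $\beta$ at the true value.

The minimum exists by compactness. We are concerned only with the number of bags, and make no claim about running time.

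### 5.2. Stability

The estimator is accurate because count models with similar histograms have similar parameters.

**Theorem 4** (Stability)**.** *Let two count models satisfy $\|\nu-\nu'\|_1\le e^{-K}$. Let $r\in\{1,2,3\}$, and assume that $\beta=\beta'$ if $r\le2$, and also that $\alpha=\alpha'$ if $r=1$. Put $L=\log(2/\kappa)$.*

1. *There are an absolute constant $C_1$ and a constant $C$ depending only on $\gamma,\tau$ such that, for $K\ge C_1L$,*
$$|\mu-\mu'|+N|\alpha-\alpha'|+N|\beta-\beta'|\le CL\Big(1+L\sqrt{N/K^3}\Big)^r.\tag{6}$$
2. *There are $C_2,N_0$ depending only on $\gamma,\kappa,\tau$ such that $\mu=\mu'$ whenever $N\ge N_0$ and $K\ge C_2N^{1/3}$.*

The first statement also controls $\alpha$ and $\beta$, so the estimator recovers the instance-level error rates of $H$ without instance labels. It further covers diffuse compositions, such as uniform ones. For $\kappa=1/N$ and $m\ge DN^C$, it gives an error of $O\big(\log N\,(1+\sigma\log N)^r\big)$. The lower bound remains valid for this larger class, so the exponent $N^{1/9}$ is unchanged up to logarithmic factors.

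The next result shows that overlap is responsible for the superpolynomial cost.

**Proposition 1** (Separable sources)**.** *If some halfspace has advantage 1 and $\rho^+(\mu)\ge\kappa$, then $CDN^4$ bags of each label suffice to recover $\mu$ exactly with probability $2/3$.*

## 6. An Example

Let $N$ be a multiple of 6, and consider two annotators.

| annotator | $\mu/N$ | $\alpha$ | $\beta$ | $M_1/N$ | $M_2/N$ |
|---|---|---|---|---|---|
| lenient | $1/6$ | $1/12$ | $7/12$ | $1/2$ | $41/144$ |
| strict | $5/6$ | $5/12$ | $11/12$ | $1/2$ | $41/144$ |

The first mentions a concept that covers one sixth of the image, and the second requires five sixths. In both cases a single instance can be classified with balanced accuracy 75%.

The triples are $(3,\,2N/3,\,1/12)$-matched. By Theorem 3, there are compositions under which 99% of the bags are borderline, and yet no method distinguishes the annotators with accuracy above 55% from $\exp(cN^{1/9})$ bags. This includes any method that reads the threshold from the performance of top-instance classifiers. By Theorem 2, $\exp(CN^{1/9})$ bags suffice.

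These statements are asymptotic and worst-case. They do not contradict the particular measurement reported in [8].

## 7. Conclusion

We determined the optimal error with which the threshold of regular soft bags can be recovered. The threshold is identifiable, but with unknown overlapping sources even a rough estimate needs superpolynomially many bags. Knowledge of the background source removes this obstacle for the proportion $\mu/N$. For exact recovery, even knowledge of both sources changes only the constant in the exponent.

## Appendix

For two models, write $\psi=\log G_0'-\log G_0$, with all logarithms vanishing at $z=0$. On $|z|<1$,

$$\psi=(\mu'-\mu)\log u'+\mu\log\frac{1+\alpha'z}{1+\alpha z}+(N-\mu)\log\frac{1+\beta'z}{1+\beta z}.\tag{7}$$

### A. Proof of Theorem 1

One instance from a bag of label $\pm$ has law

$$Q+\theta^\pm(P-Q),\qquad \theta^\pm=\frac1N\sum_j j\rho^\pm(j),\qquad \theta^+-\theta^-\ge\frac1N.\tag{8}$$

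For every measurable set $H$, the bag laws therefore determine the sign of $P(H)-Q(H)$. If it is zero, (8) gives the common value. Otherwise, passing to the complement if necessary, assume $\alpha<\beta$. The bag laws determine the polynomials

$$F^\pm(x)=\mathbb E\big[x^{N-Z}(x-1)^Z\big]=\sum_j\rho^\pm(j)(x-\alpha)^j(x-\beta)^{N-j}.$$

Neither has a real root outside $[\alpha,\beta]$, since all terms have the same sign there. Positive bags have $j\ge1$, so $\alpha$ is the smallest real root of $F^+$. Negative bags have $j\le N-1$, so $\beta$ is the largest real root of $F^-$. This determines $P$ and $Q$.

For any $H$ with $\alpha<\beta$, the polynomials $(x-\alpha)^j(x-\beta)^{N-j}$ are linearly independent. Hence $\rho^\pm$ are determined as well. ∎

### B. Proof of Theorem 4

For $0<R\le1/4$, let $\Psi(R)=\max_{|z|\le2R}|\psi(z)|$.

**Lemma 1.** *There is an absolute constant $C_0$ such that $\Psi(R)\le C_0\max_{[0,R]}|\psi|$.*

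*Proof.* The function $\psi$ is a real linear combination of four functions $\log(1+az)$ with $a\in[0,1]$. Thus

$$\psi(Rx)=\int_0^x\frac{\Pi(y)}{\prod_{i=1}^4(1+b_iy)}\,dy,$$

where $b_i\in[0,1/4]$ and $\Pi$ is a real polynomial of degree at most 3. By homogeneity, assume that the coefficient vector of $\Pi$ has norm 1. The pairs $(\Pi,b)$ then form a compact set. The maximum moduli of the integral on $|x|\le2$ and on $[0,1]$ are continuous on this set, and the second never vanishes. Their ratio is therefore bounded. ∎

**Lemma 2.** *Let $K>0$ and $h=A(u)-e^\psi A'(u')$. For $0<R\le1/4$,*

$$\log|h(R)|\le\log2+\Psi(R)-\frac K{4\pi}\min\Big\{1,\frac{\sqrt{K/N}}R\Big\}.$$

*Proof.* Consider the half-disc $|z|\le2R$, $\operatorname{Re}z\ge0$. There $|1+az|$ is non-decreasing in $a\ge0$. It follows that $|u|,|u'|\le1$, that $|G_0|\ge1$, and that $|h|\le2e^{\Psi(R)}$.

Put $y=\min(R,\sqrt{K/N})$. Since $h=(G^+-G'^+)/G_0$, on the segment $[-iy,iy]$ we have

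$$|h|\le e^{-K}(1+y^2)^{N/2}\le e^{-K/2}.$$

Let $U$ be the harmonic measure of this segment in the right half-plane. Its harmonic measure in the half-disc is $U(z)-U(4R^2/\bar z)$, as the boundary values show. At $z=R$ this equals

$$\frac2\pi\Big(\arctan\frac yR-\arctan\frac y{4R}\Big)\ge\frac y{2\pi R}.$$

The claim follows from the subharmonicity of $\log|h|$. ∎

**Statement 1.** Put $C_1=4\pi(2C_0+2)$ and

$$R_1=\min\Big\{\frac14,\ \frac{K^{3/2}}{C_1L\sqrt N}\Big\}.$$

We claim that $|\psi|<2L$ on $[0,R_1]$. Otherwise, let $R>0$ be the first point at which $|\psi(R)|=2L$. Lemma 1 gives $\Psi(R)\le2C_0L$, and Lemma 2 then gives

$$|h(R)|\le2e^{-2L}\le\kappa/2.$$

At this real point, both $A(u)$ and $A'(u')$ lie in $[\kappa,1]$. Hence $\kappa/2\le e^{\psi(R)}\le2/\kappa$, that is, $|\psi(R)|\le L$. This contradiction proves the claim.

By Lemma 1, $\Psi(R_1)\le2C_0L$. Cauchy's estimates and (3) yield

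$$|M_k-M_k'|\le CX\quad(1\le k\le r),\qquad X=L\Big(1+L\sqrt{N/K^3}\Big)^r.\tag{9}$$

If $|M_1-M_1'|>\tau\gamma N/2$, then $N\le CX$ and (6) is immediate. Assume the contrary. Each model satisfies

$$\alpha+\tau\gamma/2\le M_1/N\le\beta-\tau\gamma/2,$$

so $\min(\beta,\beta')-\max(\alpha,\alpha')\ge\tau\gamma/2$. Choose a smooth function $\chi$ that equals 1 at $\alpha,\alpha'$ and 0 at $\beta,\beta'$, with derivatives of order at most 3 bounded in terms of $\tau\gamma$. Let $g$ be any of

$$\chi(x),\qquad (x-\alpha)\chi(x),\qquad (x-\beta)(1-\chi(x)).$$

There are at most $r+1$ distinct points among $\alpha,\alpha',\beta,\beta'$. By Newton's formula, $g$ agrees at these points with a polynomial of degree at most $r$ with bounded coefficients, because divided differences are bounded by derivatives. Since $M_0=M_0'=N$, (9) gives

$$\big|\mu'g(\alpha')+(N-\mu')g(\beta')-\mu g(\alpha)-(N-\mu)g(\beta)\big|\le CX.$$

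For the three choices of $g$, the left side is $|\mu'-\mu|$, $\mu'|\alpha'-\alpha|$ and $(N-\mu')|\beta'-\beta|$. Both $\mu'$ and $N-\mu'$ are at least $\tau N$, so (6) follows.

**Statement 2.** If it fails, there is a sequence of pairs of count models with $N\to\infty$, $K/N^{1/3}\to\infty$ and $\mu\ne\mu'$. The right side of (6) stays bounded. Along a subsequence, we may therefore assume that

- $\mu'-\mu=n$ is a fixed nonzero integer;
- $\alpha,\alpha'\to\alpha_*$ and $\beta,\beta'\to\beta_*>\alpha_*$;
- $\mu(\alpha'-\alpha)\to a$ and $(N-\mu)(\beta'-\beta)\to b$, with $a,b$ finite;
- $A\to A_*$ and $A'\to A_*'$ locally uniformly in the unit disc, by Montel's theorem.

Note that $A_*(0),A_*'(0)\ge\kappa$. Put $v=(1+\alpha_*z)/(1+\beta_*z)$. By (7), uniformly on $|z|\le1/2$,

$$\psi\to n\log v+\frac{az}{1+\alpha_*z}+\frac{bz}{1+\beta_*z}=n\log v+\frac{a(1/v-1)+b(1-v)}{\beta_*-\alpha_*}.$$

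In particular $\Psi(1/4)$ is bounded, and Lemma 2 gives $h(R)\to0$ for every $R\in(0,1/4]$. Consequently,

$$A_*(v)=v^n\exp\Big(\frac{a(1/v-1)+b(1-v)}{\beta_*-\alpha_*}\Big)A_*'(v)$$

on a subinterval of $(0,1)$, and hence throughout $0<|v|<1$.

The quotient $A_*/A_*'$ is analytic and nonzero at the origin. Since it has no essential singularity there, $a=0$. Since it has no zero or pole there, $n=0$, a contradiction. ∎

### C. Proof of Theorem 3

In this section constants depend only on $\kappa,\eta$. Fix two matched triples and put $w=\Delta^{1/r}\ge1$.

**Lemma 3.** *Let $N\ge N_0$, and let $d\ge1$ be an integer with $w^2d^3\le N$. The two triples admit compositions, with borderline masses at least $\kappa$ and supported within $Cwd^2$ of their respective thresholds, such that $G^\pm\equiv G'^\pm\pmod{z^{d+1}}$.*

*Proof.* The two labels are treated separately. For positive bags, put $s=\log u$, $s'=\log u'$ and $\iota=0$. For negative bags, put $s=-\log u$, $s'=-\log u'$ and $\iota=1$.

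*Change of variable.* Since $z=(1-u)/(\beta u-\alpha)$, the variable $z$ is analytic in $s$ on a disc $|s|\le c_0(\eta)$, on which $|z|\le1/2$. It has a simple zero at $s=0$, so congruence modulo $z^{d+1}$ is equivalent to congruence modulo $s^{d+1}$.

Index a bag by the distance $t\ge0$ of its count from the borderline count of its model and label. Divide all generating functions by that of the first model's borderline bag. A bag of the first model then contributes $e^{ts}$, and a bag of the second contributes

$$V_t=\exp\big(\psi+\iota(s'-s)+ts'\big).$$

Put $\epsilon=\Delta/N\le w^3/N$ and $a=(\beta'-\alpha')/(\beta-\alpha)\in[\eta,1/\eta]$. On $|s|\le c_0$ we have $|s'-s|\le C\epsilon$ and, by (7), $|\psi|\le C\Delta$. Moreover $s'=as+O(s^2)$, and $\psi$ vanishes to order at least $r$ by (3). Cauchy's estimates and Schwarz's lemma give

$$|\psi|\le C(w|s|)^r,\qquad|s'-s|\le C\epsilon|s|,\qquad|s'-as|\le C\epsilon|s|^2,$$

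with $C$ depending only on $\eta$.

Let $\Lambda\ge\max(2,1/c_0)$ be a constant to be chosen, and put $T=2\Lambda^2wd^2$. Write $V_t=e^{ats}W_t$, so that $W_t(0)=1$. For $0\le t\le T/a$ and $|s|\le1/(\Lambda w)$,

$$|\log W_t|\le C\Big(\frac1\Lambda+\frac{w^2}{\Lambda N}+\frac{2w^2d^2}{\eta N}\Big).$$

Thus $|W_t|\le C_*$ on this disc, where $C_*$ does not depend on $\Lambda$. The Taylor coefficients of $W_t$ therefore satisfy

$$|[s^k]W_t|\le C_*(\Lambda w)^k.\tag{10}$$

*Matching.* In the space of real power series modulo $s^{d+1}$, consider the compact convex sets

$$\mathcal C=\kappa+(1-\kappa)\operatorname{conv}\{e^{ts}:0\le t\le T\},$$

$$\mathcal C'=\kappa V_0+(1-\kappa)\operatorname{conv}\{V_t:0\le t\le T/a\},$$

where $t$ ranges over integers. All the corresponding counts lie in $[0,N]$ for large $N$, because $wd^2\le\sqrt{Nd}\le N^{2/3}$. It suffices to show that the two sets meet.

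Every linear functional on this space has the form

$$\langle\phi,F\rangle=\sum_{k\le d}\phi^{(k)}(0)\,[s^k]F$$

for a real polynomial $\phi$ of degree at most $d$. By Taylor's formula,

$$\langle\phi,e^{xs}W\rangle=\sum_k\phi^{(k)}(x)\,[s^k]W.$$

If the sets are disjoint, some $\phi$ satisfies

$$\min_{F\in\mathcal C}\langle\phi,F\rangle>\max_{F\in\mathcal C'}\langle\phi,F\rangle.\tag{11}$$

All series in both sets have constant term 1. Hence $\phi$ is not constant, and after a shift and a positive scaling we may assume that $\phi([0,T])=[-1,1]$.

Markov's inequality states that differentiation increases the maximum modulus on $[0,T]$ of a polynomial of degree at most $d$ by a factor of at most $2d^2/T$. So $|\phi^{(k)}|\le(\Lambda^2w)^{-k}$ on $[0,T]$. Together with (10), this gives

$$|\langle\phi,V_t\rangle-\phi(at)|\le C_*/(\Lambda-1).$$

Each of the grids $\{t\}$ and $\{at\}$ comes within $1/\eta$ of every point of $[0,T]$. With $\delta=C_*/(\Lambda-1)+1/(\eta\Lambda^2)$, it follows that

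$$\min_{\mathcal C}\langle\phi,\cdot\rangle\le\kappa\phi(0)-(1-\kappa)+\delta,\qquad\max_{\mathcal C'}\langle\phi,\cdot\rangle\ge\kappa\phi(0)+(1-\kappa)-\delta.$$

Choosing $\Lambda$ so that $\delta\le1-\kappa$ contradicts (11). ∎

**Lemma 4.** *Let $\alpha,\beta\in[\eta,1-\eta]$, $\theta\in(0,1)$ and $x=\theta\alpha+(1-\theta)\beta$. Let $f_j$ be the density of a binary bag of count $j$ with respect to $\mathrm{Ber}(x)^N$. Its component $f_j^{>d}$ orthogonal to the polynomials of degree at most $d$ satisfies*

$$\|f_j^{>d}\|_2^2\le(1-\eta)^d(N+1)\exp\Big(\frac{(j-N\theta)^2}{N\theta(1-\theta)}\Big).$$

*Proof.* Draw instance labels $\xi\sim\mathrm{Ber}(\theta)^N$, and draw each instance $X_i$ from the source indicated by $\xi_i$. Then $X\sim\mathrm{Ber}(x)^N$ and

$$f_j(X)=\mathbb E[g_j(\xi)\mid X],\qquad g_j=\frac{\mathbf 1\{\sum_i\xi_i=j\}}{\Pr(\sum_i\xi_i=j)}.$$

The correlation $\lambda$ of $\xi_i$ and $X_i$ satisfies

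$$\lambda^2=1-\frac{\theta\alpha(1-\alpha)+(1-\theta)\beta(1-\beta)}{x(1-x)}\le1-\eta.$$

Products of distinct standardized coordinates form orthonormal bases for the functions of $\xi$ and of $X$. Conditional expectation maps a product of $k$ coordinates of $\xi$ to $\lambda^k$ times the corresponding product for $X$. Hence

$$\|f_j^{>d}\|_2^2\le(1-\eta)^d\|g_j\|_2^2=\frac{(1-\eta)^d}{\Pr(\sum_i\xi_i=j)}.$$

The claim follows from the standard bounds

$$\Pr\Big(\sum_i\xi_i=j\Big)\ge\frac{e^{-N\,\mathrm{KL}(j/N\|\theta)}}{N+1},\qquad\mathrm{KL}(y\|\theta)\le\frac{(y-\theta)^2}{\theta(1-\theta)}.\qquad∎$$

To prove the theorem, take $d=\lceil(8/\eta)\log m\rceil$. Since $w\le c^{1/r}\sigma$,

$$w^2d^3/N\le c^{2/r}(9/\eta)^3,\tag{12}$$

which is as small as we wish for small $c$. Take the compositions of Lemma 3.

We apply Lemma 4 to both models with the same $x=M_1/N$. For the first, $\theta=\mu/N$. For the second, the solution $\theta'$ of $x=\theta'\alpha'+(1-\theta')\beta'$ satisfies

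$$|N\theta'-\mu'|=\frac{|M_1-M_1'|}{\beta'-\alpha'}\le\frac{2w}\eta.$$

Indeed, the numerator is at most $2\Delta=2w$ if $r=1$, and is zero otherwise. As $w\le\sqrt N$, we have $\theta'\in[\eta/2,1-\eta/2]$ for large $N$. All counts that occur are within $Cwd^2$ of $N\theta$ or $N\theta'$, respectively.

For each label, Lemma 3 says that $\mathbb E\binom Zk$ is the same in the two models for $k\le d$. Bags are exchangeable, so all polynomials of degree at most $d$ have equal expectations. The two bag densities therefore differ only in their components of degree above $d$. By Lemma 4, the triangle inequality and (12), their $L^1$ distance is at most

$$2\sqrt{N+1}\,\exp\Big(-\frac{\eta d}2+\frac{Cw^2d^4}N\Big)\le2\sqrt{N+1}\,e^{-\eta d/4}\le\frac1{10m}.$$

Summing over the $2m$ independent bags bounds the total variation distance by $1/10$. ∎

### D. Proof of Theorem 2

**Upper bound.** We use the Vapnik–Chervonenkis bound: for $n$ independent draws from a distribution on $\mathbb R^D$, the expected largest deviation between empirical and true halfspace probabilities is at most an absolute constant times $\sqrt{D/n}$. By (8), with probability at least $0.9$, the halfspace of step 1 has advantage at least

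$$\sup_H\{P(H)-Q(H)\}-CN\sqrt{D/m}.\tag{13}$$

This is at least $\gamma/2$ for $m\ge DN^3$ and large $N$. On this event, the true parameters form a count model.

Given $H$, the histogram of step 2 has expected $\ell_1$ error at most $\sqrt{2(N+1)/m}$. With probability at least $0.9$, the fitted and true laws of $Z$ are therefore within

$$20\sqrt{2(N+1)/m}\le m^{-1/4}.$$

Apply Theorem 4 with $K=\frac14\log m$, which exceeds $C_1L$ for large $N$. If $K\ge C_2N^{1/3}$, the estimate is exact. Otherwise $\sigma\ge(4C_2)^{-3/2}$, and (6) bounds the error by $CL(1+8L\sigma)^r=O(\sigma^r)$. The error is also at most $N$.

**Lower bound.** Let $n=\lfloor c_1\min(N,\sigma^r)\rfloor$ for a small constant $c_1$. We show that $\Delta_r\ge n/2$, and may assume $n\ge1$. Take

$$\mu=\lceil N/2\rceil,\qquad\mu'=\mu+n,\qquad\alpha=(1-\gamma)/4,\qquad\beta=1-\alpha,$$

so that $\beta-\alpha>\gamma$. Define the second pair of sources as follows.

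- For $r=1$, keep both sources.
- For $r=2$, put $\beta'=\beta$ and $\alpha'=\beta-(\beta-\alpha)\mu/\mu'$. This preserves $M_1$.
- For $r=3$, put $x=M_1/N$, $v=(\beta-\alpha)\sqrt{\mu(N-\mu)}/N$, and
$$\alpha'=x-v\sqrt{\frac{N-\mu'}{\mu'}},\qquad\beta'=x+v\sqrt{\frac{\mu'}{N-\mu'}}.$$
This preserves $M_1$ and $M_2$.

In each case the sources given to the learner are unchanged, and the others move by at most $Cn/N$. For small $c_1$, the triples are $(r,Cn,\eta)$-matched with $\eta$ depending only on $\gamma$, and both satisfy the first and third conditions of Definition 2.

Theorem 3 extends them to regular models whose training sets are within total variation distance $1/10$. An estimator with error below $n/2$, with probability $2/3$ under both models, would force this distance to be at least $1/3$. Hence $\Delta_r\ge n/2$, which gives (4) with $c=c_1/2$. ∎

### E. Proof of Proposition 1

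Let $n=\lceil3/\kappa\rceil$. By (13), $CDN^4$ bags yield, with probability at least $0.9$, a halfspace with $\alpha+(1-\beta)\le1/(20nN)$. Take $n$ fresh positive bags. With probability at least $0.95$, the halfspace classifies all their instances correctly. With probability at least $1-e^{-3}$, one of the bags is borderline. When all three events occur, the smallest value of $N-Z$ among these bags is $\mu$. ∎
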